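\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ftmin}{\textnormal{\textsc{FT-Min}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\title{Approximate Minimum Selection with Unreliable Comparisons\\ in a Single Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the task of finding one of the $k$ smallest among $n$ ordered elements when each comparison errs independently with constant probability. Leucci and Liu proved that the optimal expected time for success probability $1-q$ is $\Theta(\frac nk\log\frac1q)$. We give a short, self-contained proof of their theorem. The algorithm keeps one champion and confronts it with random challengers. The $i$-th challenger is dismissed as soon as it trails by one comparison, and takes over as soon as it leads by $i$. A single linear recurrence bounds both the failure probability and the running time. We also give direct proofs of the matching lower bound and of the worst-case bound $O(\frac nk\log\frac1q+(\log\frac1q)\log\log\frac1q)$ of the same authors.
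\end{abstract}

\section{Introduction}

When comparisons can be trusted, a nearly minimal element of a large collection is easy to find: draw random elements and remember the smallest one seen so far. When comparisons can fail, this procedure breaks down, since one late error can undo all earlier progress. Repeating every comparison until it is safe repairs the procedure, but slows it down by a logarithmic factor. This suggests a question: \emph{can the elementary scan be made reliable at a constant cost per sample?}

We show that it can. The setting is \emph{fault-tolerant approximate minimum selection}, or $\ftmin(k)$, in which an algorithm must output an element of rank at most $k$ from a set of $n$ elements. Leucci and Liu~\cite{LL} determined the expected complexity of this problem. The purpose of the present paper is to prove their theorem more simply, for the same range of parameters.

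\subsection{The Comparison Model}

We use the model of independent random faults of~\cite{FRPU,LL}. The input is a set $S$ of $n$ elements with an unknown strict total order, whose minimum has rank $1$. Each comparison of two distinct elements reports the wrong order with probability at most $p$, where $p\in(0,\frac12)$ is a constant. All faults are independent, including those in repeated comparisons of one pair. A comparison, a uniform sample from $S$, and an update of a counter each take constant time.

Throughout, $1\le k\le n-1$ and $q\in(0,\frac12]$ unless stated otherwise. Hidden constants may depend on $p$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\subsection{Our Contributions}

The main theorem of~\cite{LL} says that $\ftmin(k)$ can be solved with probability $1-q$ in $O(\frac nk\log\frac1q)$ expected time for all $k$ and $q$, and that this is optimal when $k\le cn$ for a constant $c<1$. We prove these two statements as Theorem~\ref{thm:expected} and Theorem~\ref{thm:lower}, respectively.

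The original algorithm has several layers. It first runs the fault-tolerant minimum algorithm of Feige et al.~\cite{FRPU} on $\Theta(\log\frac1q)$ random groups. A Chernoff bound shows that three quarters of the group winners are likely to be valid answers. It then builds a weak rank oracle for the set of winners, amplifies the oracle by majority votes, and tests candidates in phases until one is accepted.

Our algorithm is one loop and uses none of these components. Its analysis needs only the gambler's ruin estimate, which we prove in a few lines. The idea is to let a better challenger lose with constant probability, since another one will come, while asking the $i$-th challenger for a lead of $i$. Harmful replacements then become exponentially unlikely, and a one-step recurrence bounds the tail of the champion's rank. The \emph{same} tail bound, averaged over all ranks, shows that the $i$-th challenger is better than the champion with probability $O(1/i)$. Such a challenger costs $O(i)$ expected comparisons and any other costs $O(1)$, so each sample costs $O(1)$.

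The algorithm stores just two elements and two counters. It needs $k$, $q$ and $p$ only to decide when to stop, so after every phase its guarantee holds for all $k$ simultaneously.

For completeness, we also recover the other result of~\cite{LL}: the optimal expected time can be achieved together with a worst-case time of $O(\frac nk\log\frac1q+(\log\frac1q)\log\log\frac1q)$ (Theorem~\ref{thm:worst}). None of the three asymptotic bounds is new. Our main contribution is the scan and its analysis, while the other two proofs streamline known arguments.

\subsection{Other Related Works}

Feige et al.~\cite{FRPU} showed that finding the exact minimum takes $\Theta(n\log\frac1q)$ comparisons. Huang, Liu and Rutschmann~\cite{HLR} extended the results of~\cite{LL} to the approximate selection of an arbitrary rank. They simplify the last layer by giving all tests the same length, but keep the reduction to a small set of candidates and the majority-vote verification. Related problems on finding a good coin or bandit arm were studied by Grossman and Moshkovitz~\cite{GM} and by Gong and Sellke~\cite{GS}.

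The closest algorithm to ours that we know of is the streaming algorithm of Assadi and Wang~\cite{AW}. It also keeps a single champion, dismisses weak challengers early, and protects the champion by a budget that grows with each arrival. It finds the exact optimum of $N$ arbitrarily ordered items using $O(N\log\frac1q)$ queries, which gives $O(\frac nk\log^2\frac1q)$ when it is run on a sample for $\ftmin(k)$. Their budget scales with $\log\frac1q$ and restarts with each new champion, whereas our required lead depends only on the number of samples drawn.

Stopping a random walk at two unequal barriers is Wald's sequential test~\cite{Wald}. Gu, Li and Xu~\cite{GLX} use an asymmetric test to simplify the noisy computation of threshold functions. Paying $O(i)$ with probability $O(1/i)$ is the familiar accounting of randomized incremental algorithms, as in Seidel~\cite{Seidel}.

Our lower bound uses the likelihood-ratio method of~\cite{FRPU}. An early version of the paper of Leucci and Liu~\cite{LLearly} combines this method with Jensen's inequality, as we do, for a retrieval problem with $q=\frac1n$. For $k=1$, our perturbed orders are those used by Zhu et al.~\cite{ZWGJW}. Our worst-case algorithm is a knockout tournament with growing match lengths, as in~\cite{FRPU,LL}, but it runs directly on a sample of the input.

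\subsection{Paper Organization}

Section~\ref{sec:prelim} contains the gambler's ruin estimate, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:expected} presents the scan, and Section~\ref{sec:worst} treats the worst case. The proof of the optimal upper bound consists of Sections~\ref{sec:prelim} and~\ref{sec:expected} alone.

\section{Preliminaries}
\label{sec:prelim}

An element is \emph{small} if its rank is at most $k$, and \emph{large} otherwise. All samples are drawn from $S$ uniformly and independently. We set
\[
r=\frac{p}{1-p}\in(0,1).
\]
The following estimate is classical.

\begin{lemma}
\label{lem:ruin}
Let $a,b$ be positive integers. Compare two distinct elements repeatedly, let $Z$ be the number of correct outcomes minus the number of wrong ones, and stop when $Z=a$ or $Z=-b$. The expected number of comparisons is at most $\frac{a}{1-2p}$, and the probability of stopping at $-b$ is at most $r^b$.
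\end{lemma}

\begin{proof}
Let $T$ be the number of comparisons, and let $Z_t$ be the value of $Z$ after $\min\{t,T\}$ of them. Given the past, a comparison increases $Z$ by at least $1-2p$ in expectation, and multiplies $r^Z$ by a factor of expectation at most $(1-p)r+p/r=1$. Hence, for every $t$,
\[
(1-2p)\,\E[\min\{t,T\}]\le \E[Z_t]\le a
\qquad\text{and}\qquad
r^{-b}\Pr(Z_t=-b)\le \E[r^{Z_t}]\le 1 .
\]
Letting $t\to\infty$ gives both claims.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

An algorithm that makes few comparisons is unlikely to notice if $k$ random elements are moved to the front of the order. The next proof quantifies this.

\begin{theorem}
\label{thm:lower}
Suppose that each comparison errs with probability exactly $p$, and let $A$ solve $\ftmin(k)$ with probability at least $1-q$ on every input. On every input, the expected number $\mu$ of comparisons of $A$ satisfies
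\begin{equation}
\label{eq:lower}
\mu\ \ge\ \frac{n-1}{2k\ln(1/r)}\,\ln\frac{1-k/n}{q}.
\end{equation}
In particular, if $k\le cn$ for a constant $c<1$, then $A$ takes $\Omega(\frac nk\log\frac1q)$ expected time.\footnote{The running time includes the step that returns the answer. This convention is needed because, for $q\ge1-k/n$, a random element is a good enough answer and requires no comparison. The choice $q=\frac1n$ gives the bound $\Omega(\frac nk\log n)$ for algorithms that succeed with high probability.}
\end{theorem}

\begin{proof}
Fix an order $\sigma$ of $S$, and assume that $\mu<\infty$ on this input. For a $k$-subset $B\subseteq S$, let $\sigma_B$ be the order obtained by moving the elements of $B$ in front of all others. For an execution of $A$, let $z$ be its output, $T$ its number of comparisons, and $T_B$ the number of those that involve an element of $B$.

Once its random choices are fixed, $A$ is a (possibly infinite) decision tree. The probability of reaching a given leaf is a product with one factor, $p$ or $1-p$, per comparison. Replacing $\sigma$ by $\sigma_B$ changes at most $T_B$ of these factors, multiplying each by at least $r$. Under $\sigma_B$, every output outside $B$ is wrong. Therefore
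\[
q\ \ge\ \Pr\nolimits_{\sigma_B}(z\notin B)\ \ge\ \E_\sigma\big[\mathbf 1_{\{z\notin B\}}\,r^{T_B}\big].
\]
Average this inequality over a uniformly random $B$. For a fixed execution, the event $z\notin B$ has probability $1-\frac kn$. Conditioned on it, each element lies in $B$ with probability at most $\frac{k}{n-1}$, so $T_B$ has mean at most $\frac{2kT}{n-1}$. The function $t\mapsto r^t$ is convex and decreasing. Jensen's inequality, applied first to $B$ and then to the execution, gives
\[
q\ \ge\ \Big(1-\frac kn\Big)\,\E_\sigma\big[r^{2kT/(n-1)}\big]\ \ge\ \Big(1-\frac kn\Big)\,r^{2k\mu/(n-1)},
\]
which is~\eqref{eq:lower}.

Now let $k\le cn$. If $1-\frac kn\ge\sqrt q$, the last logarithm in~\eqref{eq:lower} is at least $\frac12\ln\frac1q$, and we are done. Otherwise $\frac kn>1-\sqrt{1/2}$ and $q>(1-c)^2$. Then $\frac nk\log\frac1q=O(1)$, and the time bound is trivial.
\end{proof}

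\section{Solving \texorpdfstring{$\ftmin(k)$}{FT-Min(k)} in Optimal Expected Time}
\label{sec:expected}

The algorithm samples an initial \emph{champion} $x_0$, runs the following phase for $i=1,\dots,m$, and returns $x_m$.

\begin{itemize}
\item Sample a \emph{challenger} $y_i$. If $y_i=x_{i-1}$, set $x_i=x_{i-1}$ and end the phase.
\item Otherwise, compare $y_i$ with $x_{i-1}$ repeatedly. The \emph{lead} of $y_i$ starts at $0$. It rises by one whenever $y_i$ is reported smaller, and falls by one whenever $y_i$ is reported larger.
\item As soon as the lead reaches $i$, the challenger \emph{wins} and $x_i=y_i$. As soon as it reaches $-1$, the challenger loses and $x_i=x_{i-1}$.
\end{itemize}

Let $\gamma=1-\sqrt r\in(0,1)$. Condition on the earlier phases and on $y_i$. Lemma~\ref{lem:ruin}, with $(a,b)=(i,1)$ and $(a,b)=(1,i)$ respectively, gives two facts.
\begin{itemize}
\item[(A)] If $y_i<x_{i-1}$, then $y_i$ wins with probability at least $1-r\ge\gamma$, and the phase uses at most $\frac{i}{1-2p}$ comparisons in expectation.
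\item[(B)] If $y_i>x_{i-1}$, then $y_i$ wins with probability at most $r^i=(1-\gamma)^{2i}$, and the phase uses at most $\frac{1}{1-2p}$ comparisons in expectation.
\end{itemize}

We first bound the failure probability. The phases do not depend on $k$, so the bound applies to every $k$.

\begin{lemma}
\label{lem:tail}
For all $i\ge0$ and all $k\in\{1,\dots,n\}$,
\[
\Pr\big(\rank(x_i)>k\big)\ \le\ \frac1\gamma\Big(1-\frac{\gamma k}{n}\Big)^{i}.
\]
\end{lemma}

\begin{proof}
Let $f_i$ be the probability that $x_i$ is large, and let $\lambda=1-\frac{\gamma k}{n}\ge1-\gamma$. If $x_{i-1}$ is large, then by (A) a small challenger is drawn and wins with probability at least $\frac kn\cdot\gamma=1-\lambda$. If $x_{i-1}$ is small, then by (B) a large challenger replaces it with probability at most $(1-\gamma)^{2i}\le\lambda^i(1-\gamma)^i$. Thus, for $i\ge1$,
\[
f_i\ \le\ \lambda f_{i-1}+\lambda^i(1-\gamma)^i .
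\]
Dividing by $\lambda^i$ and using $f_0\le1$, we get $f_i/\lambda^i\le\sum_{j=0}^{i}(1-\gamma)^j\le\frac1\gamma$.
\end{proof}

The same bound controls the running time.

\begin{lemma}
\label{lem:time}
Each phase uses at most $\frac{1+\gamma^{-2}}{1-2p}$ comparisons in expectation.
\end{lemma}

\begin{proof}
The rank of $y_i$ is uniform in $\{1,\dots,n\}$ and independent of $x_{i-1}$. Since $(1-\gamma t)^{i-1}$ is non-increasing for $t\in[0,1]$, Lemma~\ref{lem:tail} gives
\[
\Pr(y_i<x_{i-1})=\frac1n\sum_{k=1}^{n}\Pr\big(\rank(x_{i-1})>k\big)
\le\frac1\gamma\int_0^1(1-\gamma t)^{i-1}\,dt\le\frac{1}{\gamma^2 i}.
\]
By (A) and (B), the expected number of comparisons in phase $i$ is at most $\frac1{\gamma^2i}\cdot\frac{i}{1-2p}+\frac1{1-2p}$.
\end{proof}

Choose $m=\big\lceil\frac{n}{\gamma k}\ln\frac1{\gamma q}\big\rceil$. By Lemma~\ref{lem:tail}, the output is large with probability at most $\frac1\gamma e^{-\gamma km/n}\le q$. By Lemma~\ref{lem:time}, the expected time is $O(m)$, which is $O(\frac nk\log\frac1q)$ because $q\le\frac12$. This proves the main theorem.

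\begin{theorem}
\label{thm:expected}
For all $1\le k\le n-1$ and $q\in(0,\frac12]$, the scan returns one of the $k$ smallest elements with probability at least $1-q$, and its expected running time is $O(\frac nk\log\frac1q)$.
\end{theorem}

\section{Solving \texorpdfstring{$\ftmin(k)$}{FT-Min(k)} with a Worst-Case Guarantee}
\label{sec:worst}

To bound the worst-case time, we interrupt an unusually long scan and fall back on a knockout tournament. Let $\varepsilon=\frac kn$, and let $d\ge1$ be the least integer with $2^d\ge\frac2\varepsilon\ln\frac1q$. The tournament starts from $2^d$ samples, which we call the survivors of round $0$. In round $j=1,\dots,d$, the survivors of the previous round are paired according to a fixed bracket. From each pair we keep the element reported smaller by the majority of an odd number of comparisons. If the two elements coincide, we keep that element without comparing.

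The matches of round $j$ are long enough to err with probability at most
\[
\delta_j=2^{-j-1}e^{-\varepsilon2^{j-1}}.
\]
For this, $O(\log\frac1{\delta_j})=O(j+\varepsilon2^j)$ comparisons suffice. Indeed, let $Z$ be the number of correct minus wrong outcomes among $t$ comparisons. Then $\Pr(Z\le0)\le\E[r^{Z/2}]\le\big(2\sqrt{p(1-p)}\big)^t$, and $2\sqrt{p(1-p)}<1$.

\begin{lemma}
\label{lem:tour-success}
The winner of the tournament is large with probability at most $q$.
\end{lemma}

\begin{proof}
Let $a_j=\varepsilon(2^j+1)/2$. We show by induction that each survivor of round $j$ is large with probability at most $e^{-a_j}$. This suffices, since $a_d\ge\ln\frac1q$. For $j=0$, the claim is $1-\varepsilon\le e^{-\varepsilon}$.

For $j\ge1$, write $a=a_{j-1}$. The two players of a match are independent, and are large with probabilities $u,v\le e^{-a}$. The survivor is large only if both players are large, or if exactly one is and the match errs. As $\delta_j\le\frac12$, this has probability at most
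\begin{align*}
uv+\delta_j(u+v-2uv)&\le(1-2\delta_j)e^{-2a}+2\delta_je^{-a}\\
&=e^{-2a}\big(1+2\delta_j(e^a-1)\big).
\end{align*}
Since $a\le\varepsilon2^{j-1}$, we have $2\delta_j(e^a-1)\le2\delta_j\,ae^a\le\frac\varepsilon2$. The probability is therefore at most $e^{-2a+\varepsilon/2}=e^{-a_j}$.
\end{proof}

\begin{lemma}
\label{lem:tour-time}
The tournament always ends within $O(\frac nk\log\frac1q+(\log\frac1q)\log\log\frac1q)$ time.
\end{lemma}

\begin{proof}
Round $j$ has $2^{d-j}$ matches, so the total time is $\sum_{j=1}^d2^{d-j}\,O(j+\varepsilon2^j)=O(2^d+\varepsilon2^dd)$. Let $L=\log\frac1q\ge1$. Then $2^d\le4L/\varepsilon$, and hence $d\le2+\frac1\varepsilon+\log L$. The total is $O(L/\varepsilon+L\log L)$.
\end{proof}

Now set up both the scan and the tournament with failure probability $\frac q2$. Let $W$ be the time bound of Lemma~\ref{lem:tour-time}, and let $T$ be the time that the uninterrupted scan would take. Run the scan for at most $W$ steps. If it has not finished, run the tournament and return its winner. A wrong output requires one of the two algorithms to fail, which has probability at most $q$. The total time is $O(\min\{T,W\})$, so both time bounds hold.

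\begin{theorem}
\label{thm:worst}
For all $1\le k\le n-1$ and $q\in(0,\frac12]$, a single algorithm solves $\ftmin(k)$ with probability at least $1-q$, in expected time $O(\frac nk\log\frac1q)$ and worst-case time $O(\frac nk\log\frac1q+(\log\frac1q)\log\log\frac1q)$.
\end{theorem}

\end{document}
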